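\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\EV}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}

\title{Sharp Comparison of Matrix-Based and Classical Entropies Using Gaussian Maximizers in Schatten Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix-based entropies are computed from the spectrum of a kernel operator, with no density estimate. This raises the question of how they compare with the classical entropy of the data. In this paper, sharp comparisons are proved for translation invariant kernels, in every dimension and at every kernel size. They follow from one theorem: for $2<q<r<\infty$, the best constant in the Schatten norm inequality $\|f(x)g(-i\nabla)\|_r\le C\|f\|_{L^q}\|g\|_{L^q}$ is attained by Gaussians. Beckner's Hausdorff--Young inequality and the Kato--Seiler--Simon inequality lie on the edges of this range. One limit of the theorem gives the least matrix-based entropy compatible with given Shannon entropies of the data and of the spectral density of the kernel. Another gives the sharp entropic uncertainty principle for mixed states: at fixed von Neumann entropy, thermal Gaussian states minimize the sum of the position and momentum entropies. For the Gaussian kernel, it follows that a calibrated matrix-based entropy always lies between the Shannon entropy and its Parzen approximation, and is exact for isotropic Gaussian data.
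\end{abstract}

\section{Introduction}

Sanchez Giraldo, Rao and Principe \cite{SRP} proposed to measure the entropy of a sample $x_1,\dots,x_n$ through its Gram matrix $K$, by the functional
\[
S_\alpha(K/n)=\frac{1}{1-\alpha}\log\tr\,(K/n)^\alpha .
\]
For $\alpha>1$, they showed that it converges to $S_\alpha(G)$, where $G$ is the covariance operator of the feature map. The case of order one, $S(G)=-\tr G\log G$, underlies Bach's kernel information theory \cite{Bach} and the Vendi diversity score \cite{FD,OF}.

The definition was motivated by an identity. For the Gaussian kernel, $S_2$ equals, up to an additive constant, the R\'enyi entropy of order two of a Parzen density estimate. No such identity holds at order one. Bach \cite{Bach} obtained comparisons with Shannon quantities from the data processing inequality, and these become tight as the kernel size shrinks. In applications, however, the kernel size is often comparable to the spread of the data. It is then unclear what the matrix-based entropy says about the entropy of the data, and whether it says more than the Parzen estimate it was meant to replace.

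Here we give sharp answers. Let the data have density $p$ on $\R^d$, and let the kernel be translation invariant with spectral density $m$. Our main result (Theorem~\ref{thm:main}) is that, for $1<\beta<\alpha<\infty$,
\begin{equation}\label{eq:main}
(\tr G^\alpha)^{1/\alpha}\le C_{\alpha,\beta}^{\,d}\,\|p\|_{L^\beta}\|m\|_{L^\beta},
\qquad
C_{\alpha,\beta}=2\pi\max_{t>0}\frac{(\beta\pi^{-1}\sinh t)^{1/\beta}}{(2\sinh\alpha t)^{1/\alpha}},
\end{equation}
with equality for suitable Gaussian $p$ and $m$. After taking logarithms, this is a lower bound for $S_\alpha(G)$ in terms of the R\'enyi entropies of order $\beta$ of $p$ and $m$.

Two limits of \eqref{eq:main} concern the order one. Write $h$ for differential entropy and $N=e^{2h/d}/(2\pi e)$ for entropy power. For a density operator $\rho$ on $L^2(\R^d)$, define $\nu(\rho)\in[1,\infty]$ by
\begin{equation}\label{eq:nu}
S(\rho)=d\,s(\nu(\rho)),\qquad
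s(\nu)=\frac{\nu+1}{2}\log\frac{\nu+1}{2}-\frac{\nu-1}{2}\log\frac{\nu-1}{2}.
\end{equation}
The function $s$ is increasing. Letting $\alpha,\beta\to1$ and $\alpha,\beta\to\infty$ gives, respectively,
\begin{equation}\label{eq:two}
\nu(G)^2\ge1+4N(p)N(m),\qquad \nu(\rho)^2\le4N(\rho_Q)N(\rho_P).
\end{equation}
The second inequality holds for an arbitrary state $\rho$, with position and momentum densities $\rho_Q$ and $\rho_P$. For the Gaussian kernel that corresponds to a Parzen window of variance $\sigma^2$, the two combine into
\begin{equation}\label{eq:sandwich}
N(X)\;\le\;\sigma^2\bigl(\nu(G)^2-1\bigr)\;\le\;N(X+\sigma Z)-\sigma^2 ,
\end{equation}
where $Z$ is an independent standard Gaussian vector. The inequality between the outer terms is Shannon's entropy power inequality for Gaussian noise. The matrix-based entropy always falls inside its gap.

The boundary cases of these results are classical. At $\beta=\alpha$, inequality \eqref{eq:main} is the Kato--Seiler--Simon inequality \cite{SS,Simon}. At $\alpha=\infty$, it is Beckner's sharp Hausdorff--Young inequality \cite{Beckner}, which Lieb \cite{Lieb} extended to general Gaussian kernels. Special exponents, such as $\alpha=2$, can be reached by expanding the trace and applying Beckner's inequalities. The second inequality in \eqref{eq:two} is, for pure states, the uncertainty principle of Beckner \cite{Beckner} and of Bia{\l}ynicki-Birula and Mycielski \cite{BM}. For mixed states, Frank and Lieb \cite{FL} proved $h(\rho_Q)+h(\rho_P)\ge S(\rho)+d\log2\pi$, which is tight only as $S(\rho)\to\infty$. Our inequality implies both and is attained at every value of $S(\rho)$. De Palma \cite{DP} proved a result of the same type for the Wehrl entropy, which comes from a single joint measurement of position and momentum. To our knowledge, \eqref{eq:main} for general exponents and both inequalities in \eqref{eq:two} are new.

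The outer structure of the proof is borrowed. Regularizing the kernel and rotating two copies of a maximizer are due to Lieb \cite{Lieb} and Carlen \cite{Carlen}, and we iterate the rotation through the central limit theorem as Geng and Nair do \cite{GN}. This scheme needs the best constant to be multiplicative under products. For the operator norm, that follows from Minkowski's integral inequality. Our main step is a substitute for Schatten norms, Lemma~\ref{lem:block}. Its proof uses a change of density followed by interpolation, in the spirit of Pisier's treatment of regular operators \cite{Pisier}.

Section~\ref{sec:rep} sets up the operator $G$ and computes the Gaussian example. Section~\ref{sec:prod} proves multiplicativity, and Section~\ref{sec:gauss} proves \eqref{eq:main}. Section~\ref{sec:one} derives \eqref{eq:two} and \eqref{eq:sandwich}. The standard facts that we use are stated in the appendix.

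\section{Operator Representation of the Data and the Kernel}\label{sec:rep}

Logarithms are natural. We write $\|T\|_r=(\tr|T|^r)^{1/r}$ for Schatten norms, so that $\|T\|_r\le\|T\|_2$ when $r\ge2$, and $\|f\|_{L^q}$ for norms of functions. For vectors $a,b$, the symbol $ab^*$ denotes the operator $\xi\mapsto a\langle b,\xi\rangle$. The operator on $L^2$ with integral kernel $f(x)k(x,y)g(y)$ is denoted by $[fkg]$.

Let $m$ be a probability density on $\R^d$. The kernel
\[
\kappa(x,x')=\int e^{i\omega\cdot(x-x')}m(\omega)\,\dd\omega
\]
has the feature map $\phi(x)(\omega)=e^{-i\omega\cdot x}\sqrt{m(\omega)}$ into $L^2(\R^d)$. For a random vector $X$, put $G=\EV[\phi(X)\phi(X)^*]$. This is a positive operator of trace one. If $X$ follows the empirical law of a sample, the nonzero eigenvalues of $G$ are those of $K/n$ \cite{SRP}. If $X$ has a density $p$, then
\begin{equation}\label{eq:T}
G=G(p,m)=T^*T,\qquad T=[\sqrt p\;e^{ix\cdot\omega}\sqrt m\,].
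\end{equation}
Thus $\|G\|_\alpha=\|T\|_{2\alpha}^2$, and the nonzero spectrum is symmetric in $p$ and $m$.

\subsection{An Example: Gaussian Data and a Gaussian Kernel}

\begin{prop}\label{prop:example}
Let $d=1$, and let $p,m$ be Gaussian densities with variances $a,b$. Define $t>0$ by $4ab=1/\sinh^2t$. Then $\nu(G)=\coth t$, and
\begin{equation}\label{eq:gauss}
S(G)=t\coth t-\log(2\sinh t),\qquad
\frac{\|G\|_\alpha}{\|p\|_{L^\beta}\|m\|_{L^\beta}}
=2\pi\frac{(\beta\pi^{-1}\sinh t)^{1/\beta}}{(2\sinh\alpha t)^{1/\alpha}}.
\end{equation}
\end{prop}

\begin{proof}
Translations do not change the spectrum, so we center $p$ and $m$. The kernel of $TT^*$ is proportional to $\exp\{-(\frac1{4a}+\frac b2)(x^2+x'^2)+bxx'\}$. By Mehler's formula, its eigenvalues form a geometric sequence whose ratio $z\in(0,1)$ satisfies $\frac{1+z^2}{4z}=\frac1{4ab}+\frac12$. Hence $z=e^{-2t}$, and the eigenvalues are $(1-z)z^j$ for $j\ge0$. This gives $S(G)$, $\nu(G)$, and $\|G\|_\alpha=2\sinh t/(2\sinh\alpha t)^{1/\alpha}$. Finally,
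\[
\|p\|_{L^\beta}\|m\|_{L^\beta}=(2\pi\sqrt{ab})^{1/\beta-1}\beta^{-1/\beta},
\qquad 2\pi\sqrt{ab}=\pi/\sinh t.\qedhere
\]
\end{proof}

For $1<\beta<\alpha$, the ratio in \eqref{eq:gauss} tends to zero as $t\to0$ and as $t\to\infty$. Its maximum is therefore attained, at the root of $\tanh\alpha t=\beta\tanh t$.

\section{Schatten Norms of Product Kernels}\label{sec:prod}

\subsection{Block Operators with Blocks of Rank One}

The following lemma bounds a block operator by means of conditions that involve one row or one column at a time.

\begin{lmm}\label{lem:block}
Let $1<\alpha<\infty$, and let $\mu_1,\mu_2$ be Borel probability measures on Euclidean spaces. For $i=1,2$, let $a_i(u_1,u_2)$ be a bounded measurable function with values in a separable Hilbert space $\mathcal H_i$. Suppose that, for $i=1,2$,
\begin{equation}\label{eq:hyp}
\Bigl\|\int w(u_i)\,a_ia_i^*\,\dd\mu_i(u_i)\Bigr\|_\alpha\le\|w\|_{L^\alpha(\mu_i)}
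\end{equation}
for every $w\ge0$ and every value of the other variable. Then the operator $T:L^2(\mu_1;\mathcal H_2)\to L^2(\mu_2;\mathcal H_1)$ defined by
\[
(T\xi)(u_2)=\int a_1(u_1,u_2)\,\langle a_2(u_1,u_2),\xi(u_1)\rangle\,\dd\mu_1(u_1)
\]
satisfies $\|T\|_{2\alpha}\le1$.
\end{lmm}

\begin{proof}
\emph{Reduction to finite spaces.} Take a finite partition of each space, and replace each $a_i$ by its averages $\bar a_i$ over the product cells. On a cell, $\bar a_i\bar a_i^*$ is at most the average of $a_ia_i^*$. By monotonicity and convexity of the norm, \eqref{eq:hyp} then holds on the two finite spaces of cells. Along refining partitions that generate the Borel sets, $\bar a_i\to a_i$ boundedly and in $L^2$. The corresponding operators converge to $T$ in Hilbert--Schmidt norm. We may therefore assume that both spaces are finite, with positive masses, and that $\mathcal H_1,\mathcal H_2$ are finite dimensional.

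\emph{Choice of weights.} Fix $\eta>0$ and $u_2$. For $w>0$ put $R(w)=\int w\,a_1a_1^*\,\dd\mu_1$. This operator is positive definite on the span of the vectors $a_1(\cdot,u_2)$, and its powers are taken on that span. Maximize
\[
\tr R(w)^\alpha+\eta\alpha\int\log w\,\dd\mu_1
\qquad\text{subject to}\qquad\int w^\alpha\,\dd\mu_1=1 .
\]
Because of the logarithm, the maximum is attained at a strictly positive $w$. With $R=R(w)$, the Lagrange condition reads
\[
\langle a_1,R^{\alpha-1}a_1\rangle+\eta/w=\Lambda w^{\alpha-1}\qquad\text{for every }u_1 .
\]
Multiplying by $w$ and integrating gives $\Lambda=\tr R^\alpha+\eta$, which is at most $1+\eta$ by \eqref{eq:hyp}.

Define, for complex $z$,
\[
a_1^{(z)}=w^{(1-\alpha z)/2}R^{(\alpha z-1)/2}a_1 .
\]
Then $a_1^{(1/\alpha)}=a_1$. The definition of $R$ and the Lagrange condition give, respectively,
\begin{equation}\label{eq:lines}
\int a_1^{(z)}a_1^{(z)*}\,\dd\mu_1\le I\quad(\operatorname{Re}z=0),
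\qquad
\|a_1^{(z)}\|^2\le1+\eta\quad(\operatorname{Re}z=1).
\end{equation}
Do this for every $u_2$. Exchanging the indices gives $a_2^{(z)}$ with the analogous properties.

\emph{Interpolation.} Let $T(z)$ be the operator built from $a_1^{(z)}$ and $a_2^{(\bar z)}$. It is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$, and $T(1/\alpha)=T$. It factors as $T(z)=B_1^*B_2$, where
\[
(B_2\xi)(u_1,u_2)=\langle a_2^{(\bar z)},\xi(u_1)\rangle,\qquad
(B_1\zeta)(u_1,u_2)=\langle a_1^{(z)},\zeta(u_2)\rangle
\]
map into $L^2(\mu_1\times\mu_2)$. If $\operatorname{Re}z=0$, both maps are contractions by \eqref{eq:lines}, so $\|T(z)\|_\infty\le1$. If $\operatorname{Re}z=1$, then
\[
\|T(z)\|_2^2=\iint\|a_1^{(z)}\|^2\|a_2^{(\bar z)}\|^2\,\dd\mu_1\dd\mu_2\le(1+\eta)^2 .
\]
The three lines theorem (A1) gives $\|T\|_{2\alpha}\le(1+\eta)^{1/\alpha}$. Now let $\eta\to0$.
\end{proof}

\subsection{Multiplicativity}

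Fix $1<\beta<\alpha<\infty$, and put $q=2\beta$, $r=2\alpha$ and $1/\ell=1/2-1/q$. We call a nonzero measurable kernel $k$ on a product of two Euclidean spaces \emph{localized} if $|k(x,y)|\le ce^{-\epsilon(|x|^2+|y|^2)}$ for some $c,\epsilon>0$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|[fkg]\|_r\le\|[fkg]\|_2\le\|k\|_{L^\ell}\|f\|_{L^q}\|g\|_{L^q}.
\end{equation}
Hence
\[
\Gamma(k)=\sup\bigl\{\|[fkg]\|_r:\ f,g\ge0,\ \|f\|_{L^q}=\|g\|_{L^q}=1\bigr\}
\]
is finite and positive. A pair attaining this supremum is a \emph{maximizer}. The restriction to $f,g\ge0$ is harmless, because phases act as unitary factors.

For functions $f(x_1,x_2)$ and $g(y_1,y_2)$ of two variables, define marginals and normalized sections by
\[
\tilde f(x_2)=\|f(\cdot,x_2)\|_{L^q},\quad f_{x_2}=\frac{f(\cdot,x_2)}{\tilde f(x_2)},
\qquad
\tilde g(y_1)=\|g(y_1,\cdot)\|_{L^q},\quad g_{y_1}=\frac{g(y_1,\cdot)}{\tilde g(y_1)} .
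\]
Sections are considered only where the denominator is positive and finite. Note that the two marginals belong to different coordinates.

\begin{prop}\label{prop:mult}
For localized kernels, $\Gamma(k_1\otimes k_2)=\Gamma(k_1)\Gamma(k_2)$. If $(f,g)$ is a maximizer for $k_1\otimes k_2$, then
\begin{equation}\label{eq:marg}
\sup_{x_2}\|[f_{x_2}k_1\tilde g]\|_r=\Gamma(k_1),\qquad
\sup_{y_1}\|[\tilde fk_2g_{y_1}]\|_r=\Gamma(k_2).
\end{equation}
\end{prop}

\begin{proof}
Product functions give $\Gamma(k_1\otimes k_2)\ge\Gamma(k_1)\Gamma(k_2)$. Conversely, let $f,g\ge0$ have unit norm. Then $\mu_1=\tilde g^q\dd y_1$ and $\mu_2=\tilde f^q\dd x_2$ are probability measures. Set
\[
M_1=\sup_{x_2,\,v}\|[f_{x_2}k_1(v\tilde g)]\|_r,\qquad
M_2=\sup_{y_1,\,v}\|[(v\tilde f)k_2g_{y_1}]\|_r,
\]
where $v\ge0$ ranges over the unit ball of $L^r(\mu_1)$ and of $L^r(\mu_2)$, respectively. Since $q<r$, we have $\|v\tilde g\|_{L^q}=\|v\|_{L^q(\mu_1)}\le1$. Thus $M_1\le\Gamma(k_1)$, and likewise $M_2\le\Gamma(k_2)$.

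Take $(u_1,u_2)=(y_1,x_2)$, and define vectors in $L^2(\dd x_1)$ and $L^2(\dd y_2)$ by
\[
a_1=\tilde g(y_1)^{1-q/2}\,f_{x_2}(\cdot)\,k_1(\cdot,y_1),\qquad
a_2=\tilde f(x_2)^{1-q/2}\,g_{y_1}(\cdot)\,\overline{k_2(x_2,\cdot)} .
\]
Both are set to zero where a section is undefined. The $(x_2,y_1)$ block of $[f(k_1\otimes k_2)g]$ is $\tilde f^{q/2}a_1a_2^*\,\tilde g^{q/2}$. This operator therefore has the same nonzero singular values as the operator $T$ of Lemma~\ref{lem:block}. Moreover,
\[
\int w\,a_1a_1^*\,\dd\mu_1=AA^*,\qquad A=[f_{x_2}k_1(\sqrt w\,\tilde g)],
\]
and $\|AA^*\|_\alpha=\|A\|_r^2\le M_1^2\|w\|_{L^\alpha(\mu_1)}$. The same holds for $a_2$ with $M_2$.

To make the vectors bounded, multiply $a_1$ by the indicator of $\{\tilde g>\eta\}$ and $a_2$ by that of $\{\tilde f>\eta\}$. This preserves the two bounds. Apply the lemma after rescaling, and let $\eta\to0$. The truncated operators converge in Hilbert--Schmidt norm, so
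\[
\|[f(k_1\otimes k_2)g]\|_r\le M_1M_2\le\Gamma(k_1)\Gamma(k_2).
\]

If $(f,g)$ is a maximizer, then $M_1=\Gamma(k_1)$. Along a sequence approaching this supremum, we must have $\int v_j^q\,\dd\mu_1\to1$, while $\int v_j^r\,\dd\mu_1\le1$. The function $\psi(t)=t^{r/q}-1-\frac rq(t-1)$ is convex and nonnegative on $[0,\infty)$, and it vanishes only at $t=1$. Since $\int\psi(v_j^q)\,\dd\mu_1\to0$, we get $v_j^q\to1$ in measure. By Scheff\'e's lemma the convergence holds in $L^1(\mu_1)$. Hence $v_j\tilde g\to\tilde g$ in $L^q$, and \eqref{eq:holder} gives the first identity in \eqref{eq:marg}. The second is proved in the same way.
\end{proof}

\section{Gaussian Maximizers}\label{sec:gauss}

Proposition~\ref{prop:mult} will produce new maximizers from old ones. We first show that maximizers exist and that we can pass to limits among them.

\begin{lmm}\label{lem:compact}
Let $k$ be localized. Every maximizing sequence has a subsequence that converges in $L^q\times L^q$ to a maximizer. The probability densities $f^q$ and $g^q$ have second moments bounded uniformly over all maximizers $(f,g)$.
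\end{lmm}

\begin{proof}
Pass to a subsequence such that $f_j^2\rightharpoonup f^2$ and $g_j^2\rightharpoonup g^2$ weakly in $L^\beta$, with $f,g\ge0$. Consider a kernel $k'=\sum_{i\le J}\varphi_i(x)\overline{\psi_i(y)}$ with $\varphi_i,\psi_i\in L^\ell$. The nonzero singular values of $[fk'g]$ are those of $\Phi^{1/2}\Psi^{1/2}$, where $\Phi$ and $\Psi$ are the Gram matrices of $(f\varphi_i)$ and $(g\psi_i)$. Since $\ell/2$ is conjugate to $\beta$, these matrices are weakly continuous in $f^2$ and $g^2$. Such kernels $k'$ are dense in $L^\ell$, so \eqref{eq:holder} gives $\|[fkg]\|_r=\lim\|[f_jkg_j]\|_r=\Gamma(k)$.

It follows that $f$ and $g$ have unit norm. By uniform convexity of $L^\beta$, the weak convergence is strong. The inequality $|f_j-f|^2\le|f_j^2-f^2|$ then gives convergence in $L^q$, and similarly for $g$.

For a maximizer, let $\tau=\int_{|y|>L}g^q$. Splitting $g$ at $|y|=L$ and using \eqref{eq:holder},
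\[
\Gamma(k)\le\Gamma(k)(1-\tau)^{1/q}+\|k\mathbf 1_{|y|>L}\|_{L^\ell}.
\]
Hence $\tau\le q\|k\mathbf 1_{|y|>L}\|_{L^\ell}/\Gamma(k)$, which decays faster than any power of $L$. The same argument applies to $f$.
\end{proof}

\begin{thm}\label{thm:gaussian}
Let $2<q<r<\infty$. Let $k=e^{-B}$, where $B(x,y)$ is a complex quadratic form with nonnegative real part. Then the supremum of
\[
\frac{\|[fkg]\|_r}{\|f\|_{L^q}\|g\|_{L^q}}
\]
over nonzero $f,g\in L^q\cap L^2$ equals its supremum $\Gamma_0(k)$ over positive centered Gaussian functions.
\end{thm}

\begin{proof}
First suppose that $k$ is localized. The kernel $k\otimes k$ is invariant under the orthogonal map
\[
O(x_1,x_2)=\Bigl(\frac{x_1+x_2}{\sqrt2},\frac{x_1-x_2}{\sqrt2}\Bigr)
\]
applied to both arguments. Let $(f,g)$ be a maximizer for $k$. By multiplicativity, $((f\otimes f)\circ O,(g\otimes g)\circ O)$ is a maximizer for $k\otimes k$. For this pair, $\tilde g^q$ is the density of $(Y_1+Y_2)/\sqrt2$, where the $Y_i$ are independent with density $g^q$. By \eqref{eq:marg} and Lemma~\ref{lem:compact}, $\tilde g$ is the second member of a maximizer for $k$.

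Iterating gives maximizers $(f_j,g_j)$ in which $g_j^q$ is the density of $2^{-j/2}(Y_1+\dots+Y_{2^j})$. Their second moments are bounded, so $Y_1$ has mean zero and finite covariance. A subsequence converges in $L^q\times L^q$ to a maximizer $(f_*,\gamma)$. By the central limit theorem, $\gamma^q$ is a centered Gaussian density.

Now repeat the construction with $(f_*,\gamma)$, exchanging the two coordinates after the rotation. The function $\gamma\otimes\gamma$ is unchanged, so all its normalized sections equal $\gamma$. The second identity in \eqref{eq:marg} says that $(\tilde f,\gamma)$ is a maximizer, where $\tilde f^q$ is the density of the normalized sum of two independent vectors with density $f_*^q$. Iteration and the central limit theorem now give a maximizer $(\gamma',\gamma)$ with both members Gaussian.

In general, put $k_\epsilon=e^{-\epsilon|x|^2}ke^{-\epsilon|y|^2}$. This kernel is localized, so it has a Gaussian maximizer. Absorbing the two extra factors into that maximizer keeps its members Gaussian and decreases their norms. Hence
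\begin{equation}\label{eq:eps}
\Gamma(k_\epsilon)\le\Gamma_0(k).
\end{equation}
For $f,g\in L^q\cap L^2$, the operators $[fk_\epsilon g]$ converge to $[fkg]$ in Hilbert--Schmidt norm as $\epsilon\to0$. This completes the proof.
\end{proof}

Let $\mathcal F$ be the unitary Fourier transform. We write $f(Q)$ for multiplication by $f$, and $g(P)=\mathcal F^{-1}g(Q)\mathcal F$.

\begin{thm}\label{thm:main}
Let $1<\beta<\alpha<\infty$. For all probability densities $p,m\in L^\beta(\R^d)$,
\[
\|G(p,m)\|_\alpha\le C_{\alpha,\beta}^{\,d}\,\|p\|_{L^\beta}\|m\|_{L^\beta}.
\]
For all $f,g\in L^{2\beta}(\R^d)$,
\begin{equation}\label{eq:kss}
\|f(Q)g(P)\|_{2\alpha}\le\Bigl(\frac{C_{\alpha,\beta}}{2\pi}\Bigr)^{d/2}\|f\|_{L^{2\beta}}\|g\|_{L^{2\beta}}.
\end{equation}
Both constants are attained by isotropic Gaussians.
\end{thm}

\begin{proof}
Let $k(x,y)=e^{ixy}$ in dimension one. Proposition~\ref{prop:example} shows that $\Gamma_0(k)^2=C_{\alpha,\beta}$. By Proposition~\ref{prop:mult} and \eqref{eq:eps},
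\[
\Gamma(k_\epsilon^{\otimes d})=\Gamma(k_\epsilon)^d\le C_{\alpha,\beta}^{\,d/2}.
\]
Letting $\epsilon\to0$ gives $\|[fk^{\otimes d}g]\|_r\le C_{\alpha,\beta}^{d/2}\|f\|_{L^q}\|g\|_{L^q}$ for $f,g\in L^q\cap L^2$. With \eqref{eq:T}, this is the first assertion. Since $f(Q)g(P)=(2\pi)^{-d/2}[fk^{\otimes d}g]\mathcal F$, the second follows by density. Products of the optimal Gaussians in Proposition~\ref{prop:example} give equality.
\end{proof}

\section{Matrix-Based Entropy and Shannon Entropy}\label{sec:one}

We now pass to the two limits of Theorem~\ref{thm:main}. A density $p$ is said to have \emph{finite entropy} if $\int p|\log p|<\infty$.

\subsection{The Lower Bound}

\begin{thm}\label{thm:lower}
If $p$ and $m$ have finite entropy, then
\[
\nu(G(p,m))^2\ge1+4N(p)N(m).
\]
Equality holds when both are isotropic Gaussians, whatever their variances.
\end{thm}

\begin{proof}
First let $p,m$ be bounded. Fix $\theta\in(0,1)$, and let $1-1/\alpha=\epsilon$ and $1-1/\beta=\theta\epsilon$. Write $h_\beta$ for R\'enyi entropy, and $s_\alpha(t)$ for $S_\alpha$ in the example of Proposition~\ref{prop:example}. Take logarithms in Theorem~\ref{thm:main} and divide by $-\epsilon$. Since the constant is the optimum over that example,
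\begin{equation}\label{eq:renyi}
S_\alpha(G)-\theta\bigl(h_\beta(p)+h_\beta(m)\bigr)
\ge d\min_{t>0}\Bigl\{s_\alpha(t)-\theta\log\frac{\pi\beta^{1/(\beta-1)}}{\sinh t}\Bigr\}.
\end{equation}
Let $\epsilon\downarrow0$. On the left, $S_\alpha\le S$ and $h_\beta\to h$. On the right, $s_\alpha(t)\to s(\coth t)$ locally uniformly. Also $s_\alpha(t)\ge-\log(1-e^{-2t})$, so the expression in braces tends to $+\infty$ at both ends of $(0,\infty)$, uniformly in $\epsilon$. The minima therefore converge, and
\[
S(G)-\theta\bigl(h(p)+h(m)\bigr)
\ge d\min_{t>0}\Bigl\{s(\coth t)-\theta\log\frac{\pi e}{\sinh t}\Bigr\}.
\]
The derivative of the last expression in braces is $\theta\coth t-t/\sinh^2t$. Its minimum is thus at the unique solution of $\theta=2t/\sinh2t$.

Choose $t$ so that $4N(p)N(m)=1/\sinh^2t$, which means $h(p)+h(m)=d\log(\pi e/\sinh t)$. With the corresponding $\theta$ we obtain $S(G)\ge d\,s(\coth t)$, as claimed.

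In general, let $p_j,m_j$ be the normalized restrictions of $p,m$ to $\{p\le j\}$ and $\{m\le j\}$, and let $c_j,c_j'\to1$ be the masses of these sets. The entropy is concave and nonnegative, and the spectrum is symmetric in $p$ and $m$. Hence $S(G(p,m))\ge c_jc_j'S(G(p_j,m_j))$. Since $h(p_j)\to h(p)$ and $h(m_j)\to h(m)$, the inequality passes to the limit. The equality statement follows from Proposition~\ref{prop:example}.
\end{proof}

\subsection{The Uncertainty Principle for Mixed States}

For a density operator $\rho=\sum_j\lambda_j\psi_j\psi_j^*$ on $L^2(\R^d)$, the position and momentum densities are $\rho_Q=\sum_j\lambda_j|\psi_j|^2$ and $\rho_P=\sum_j\lambda_j|\mathcal F\psi_j|^2$.

\begin{thm}\label{thm:upper}
If $\rho_Q$ and $\rho_P$ have finite entropy, then $S(\rho)<\infty$ and
\[
h(\rho_Q)+h(\rho_P)\ge d\log\bigl(\pi e\,\nu(\rho)\bigr).
\]
Equality holds for the thermal states $\rho\propto e^{-t(|Q|^2+|P|^2)}$, $t>0$, and for their pure limit.
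\end{thm}

\begin{proof}
Fix $\lambda\in(0,1)$. Let $V,W$ be real functions, bounded below, such that
\[
J=\Bigl(\int e^{-\lambda V}\int e^{-\lambda W}\Bigr)^{1/\lambda}<\infty .
\]
For an integer $n>2/\lambda$, apply \eqref{eq:kss} with $\alpha=n/2$ and $\beta=\lambda\alpha$. Together with H\"older's inequality for Schatten norms, it gives
\[
\bigl\|\bigl(e^{-V(Q)/n}e^{-W(P)/n}\bigr)^n\bigr\|_1
\le\bigl\|e^{-V(Q)/n}e^{-W(P)/n}\bigr\|_n^n
\le\Bigl(\frac{C_{\alpha,\beta}}{2\pi}\Bigr)^{\alpha d}J .
\]
Replacing $t$ by $t/\alpha$ in \eqref{eq:main}, we find that as $n\to\infty$,
\[
\Bigl(\frac{C_{\alpha,\beta}}{2\pi}\Bigr)^{\alpha}
=\max_{t>0}\frac{(\lambda\alpha\pi^{-1}\sinh(t/\alpha))^{1/\lambda}}{2\sinh t}
\;\longrightarrow\;
L_\lambda=\max_{t>0}\frac{(\lambda t/\pi)^{1/\lambda}}{2\sinh t}.
\]
Indeed, the functions decrease with $\alpha$ and vanish at both ends, so Dini's theorem applies.

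Let $H$ be the form sum of $V(Q)$ and $W(P)$. The trace norm is lower semicontinuous under strong convergence, so the product formula (A2) gives $\tr e^{-H}\le L_\lambda^dJ$. The Gibbs inequality (A3) now yields
\[
S(\rho)\le\int V\rho_Q+\int W\rho_P+d\log L_\lambda+\log J .
\]
Choose $e^{-\lambda V}=\min(\rho_Q,j)+\varphi/j$, where $\varphi$ is the standard Gaussian density, and choose $W$ likewise from $\rho_P$. Then $J\le(1+1/j)^{2/\lambda}$ and
\[
\lambda\int V\rho_Q\le-\int\rho_Q\log\min(\rho_Q,j)\longrightarrow h(\rho_Q).
\]
Letting $j\to\infty$ proves that $S(\rho)$ is finite and that
\begin{equation}\label{eq:linear}
h(\rho_Q)+h(\rho_P)\ge\lambda S(\rho)-d\lambda\log L_\lambda .
\end{equation}

The maximum defining $L_\lambda$ is at the unique solution of $\lambda=\tanh t/t$, and every $t>0$ arises from some $\lambda\in(0,1)$. In terms of $t$, and using \eqref{eq:gauss}, inequality \eqref{eq:linear} becomes
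\[
h(\rho_Q)+h(\rho_P)\ge d\log(\pi e\coth t)+\lambda\bigl(S(\rho)-d\,s(\coth t)\bigr).
\]
If $S(\rho)>0$, take $\coth t=\nu(\rho)$. If $S(\rho)=0$, let $t\to\infty$.

Finally, in each coordinate the thermal state has geometric eigenvalues of ratio $e^{-2t}$, so $\nu(\rho)=\coth t$. Both of its densities are Gaussian with covariance $\frac12\coth t\cdot I$. This gives equality.
\end{proof}

Theorem~\ref{thm:upper} is the second inequality in \eqref{eq:two}. Since $s'(\nu)=\frac12\log\frac{\nu+1}{\nu-1}>1/\nu$, the difference $s(\nu)-\log\nu$ increases from $0$ to its limit $\log(e/2)$. Thus
\begin{equation}\label{eq:s}
s(\nu)<\log(e\nu/2),
\end{equation}
and the theorem strictly improves the bound of \cite{FL} at every value of the entropy.

\subsection{Comparison with the Parzen Estimator}

Consider the Gaussian kernel $\kappa(x,x')=\exp(-|x-x'|^2/8\sigma^2)$. This is the kernel for which $S_2$ reproduces the Parzen estimator with window variance $\sigma^2$ in \cite{SRP}. Define the \emph{kernel entropy power} and the normalized Parzen entropy by
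\[
N_\kappa(X)=\sigma^2\bigl(\nu(G)^2-1\bigr),\qquad
H_\sigma(X)=h(X+\sigma Z)-h(\sigma Z).
\]
By Proposition~\ref{prop:example}, $N_\kappa(X)$ is the variance of the isotropic Gaussian law that has the same matrix-based entropy as $X$. We put $N(X)=0$ if $X$ has no density or $h(X)=-\infty$.

\begin{thm}\label{thm:parzen}
For every $\sigma>0$ and every $X$ in $\R^d$ with $\EV|X|^2<\infty$,
\begin{gather}
N(X)\le N_\kappa(X)\le N(X+\sigma Z)-\sigma^2,\label{eq:a}\\
H_\sigma(X)\le S(G)\le d\,s\bigl(e^{H_\sigma(X)/d}\bigr)<H_\sigma(X)+d\log(e/2).\label{eq:b}
\end{gather}
Isotropic Gaussians give equality throughout \eqref{eq:a}. The first two inequalities in \eqref{eq:b} are best possible at every value of $H_\sigma(X)$.
\end{thm}

\begin{proof}
The spectral density is Gaussian with $N(m)=1/(4\sigma^2)$. Theorem~\ref{thm:lower} gives the left side of \eqref{eq:a}.

The vector $\mathcal F^{-1}\phi(x)$ is the square root of the density of $x+\sigma Z$. Hence $\rho=\mathcal F^{-1}G\mathcal F$ has momentum density $m$, and its position density is that of $X+\sigma Z$. The latter is bounded and has a finite second moment, so it has finite entropy. Theorem~\ref{thm:upper} gives
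\[
\nu(G)^2\le N(X+\sigma Z)/\sigma^2=e^{2H_\sigma(X)/d}.
\]
With \eqref{eq:s}, this proves the upper bounds in \eqref{eq:a} and \eqref{eq:b}.

The quantity $H_\sigma(X)$ is the mutual information between $X$ and the outcome of a position measurement on $\mathcal F^{-1}\phi(X)$. The lower bound in \eqref{eq:b} is therefore Holevo's bound (A4).

Proposition~\ref{prop:example} gives the equalities for Gaussians, including the second inequality in \eqref{eq:b}. For the first, take finitely many atoms with fixed weights and move them apart. Then $H_\sigma(X)$ tends to the Shannon entropy of the weights, which is an upper bound for $S(G)$ and can take any nonnegative value.
\end{proof}

Inequality \eqref{eq:a} says that $\frac d2\log(2\pi eN_\kappa(X))$ is always at least as close to $h(X)$ as the Parzen approximation. This remains so even after the variance of the window is subtracted from the Parzen entropy power.

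The theorem also applies to empirical laws, so \eqref{eq:b} holds deterministically for every Gram matrix of this kernel. In particular, for paired data in $\R^{d_1}\times\R^{d_2}$, the Hadamard product of the two Gram matrices is the Gram matrix of the pairs. The matrix-based mutual information of order one therefore differs from the mutual information of the Parzen estimate by at most $(d_1+d_2)\log(e/2)$.

\section{Conclusions}

We proved that Gaussian functions determine the best Schatten norm constants of Gaussian kernels for $2<q<r<\infty$, and we computed the constant for the Fourier kernel. The argument rests on a multiplicativity property that holds for arbitrary localized kernels. Its two entropic limits give the minimum of the matrix-based entropy at fixed Shannon entropies, and the sharp uncertainty principle at fixed von Neumann entropy. Together they give a precise sense in which the functional of \cite{SRP} improves on density estimation: once calibrated, its smoothing bias never exceeds that of the Parzen estimator. This comparison does not address sampling error. We have also not treated orders $\alpha<1$, nor shown that Gaussians are the only maximizers.

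\appendix
\section{Auxiliary Results}

\begin{description}
\item[(A1) Three lines theorem \cite{Simon}.] Let $T(z)$ be a bounded continuous matrix function on $0\le\operatorname{Re}z\le1$, analytic in the interior. If $\|T(z)\|_\infty\le1$ on $\operatorname{Re}z=0$ and $\|T(z)\|_2\le M$ on $\operatorname{Re}z=1$, then $\|T(\theta)\|_{2/\theta}\le M^\theta$ for $0<\theta<1$.

\item[(A2) Kato's product formula \cite{Kato}.] Let $A,B$ be self-adjoint and bounded below. Let $H$ be their form sum, acting on the closure of the intersection of their form domains. Then $(e^{-A/n}e^{-B/n})^n$ converges strongly to $e^{-H}$, extended by zero on the orthogonal complement.

\item[(A3) Gibbs inequality \cite{OP}.] If $\tr e^{-H}<\infty$ and the density operator $\rho$ has finite energy $\tr\rho H$ in the sense of forms, then $S(\rho)\le\tr\rho H+\log\tr e^{-H}$.

\item[(A4) Holevo's bound \cite{Holevo,YO}.] Let $\psi_X$ be a random unit vector, and let $Y$ be the outcome of a fixed measurement on it. Then $I(X;Y)\le S(\EV[\psi_X\psi_X^*])$.
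\end{description}

\begin{thebibliography}{99}
\bibitem{SRP} L.~G. Sanchez Giraldo, M.~Rao, and J.~C. Principe, ``Measures of entropy from data using infinitely divisible kernels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~535--548, 2015. arXiv:1211.2459.
\bibitem{Bach} F.~Bach, ``Information theory with kernel methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, pp.~752--775, 2023.
\bibitem{FD} D.~Friedman and A.~B. Dieng, ``The Vendi score: A diversity evaluation metric for machine learning,'' \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{OF} A.~Ospanov and F.~Farnia, ``Do Vendi scores converge with finite samples? Truncated Vendi score for finite-sample convergence guarantees,'' in \emph{UAI}, 2025. arXiv:2410.21719.
\bibitem{SS} E.~Seiler and B.~Simon, ``Bounds in the Yukawa$_2$ quantum field theory: Upper bound on the pressure, Hamiltonian bound and linear lower bound,'' \emph{Commun. Math. Phys.}, vol.~45, pp.~99--114, 1975.
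\bibitem{Simon} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd~ed. American Mathematical Society, 2005.
\bibitem{Beckner} W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, pp.~159--182, 1975.
\bibitem{Lieb} E.~H. Lieb, ``Gaussian kernels have only Gaussian maximizers,'' \emph{Invent. Math.}, vol.~102, pp.~179--208, 1990.
\bibitem{BM} I.~Bia{\l}ynicki-Birula and J.~Mycielski, ``Uncertainty relations for information entropy in wave mechanics,'' \emph{Commun. Math. Phys.}, vol.~44, pp.~129--132, 1975.
\bibitem{FL} R.~L. Frank and E.~H. Lieb, ``Entropy and the uncertainty principle,'' \emph{Ann. Henri Poincar\'e}, vol.~13, pp.~1711--1717, 2012.
\bibitem{DP} G.~De Palma, ``The Wehrl entropy has Gaussian optimizers,'' \emph{Lett. Math. Phys.}, vol.~108, pp.~97--116, 2018.
\bibitem{Carlen} E.~A. Carlen, ``Superadditivity of Fisher's information and logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol.~101, pp.~194--211, 1991.
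\bibitem{GN} Y.~Geng and C.~Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~2087--2104, 2014.
\bibitem{Pisier} G.~Pisier, ``Regular operators between non-commutative $L_p$-spaces,'' \emph{Bull. Sci. Math.}, vol.~119, pp.~95--118, 1995.
\bibitem{Kato} T.~Kato, ``Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups,'' in \emph{Topics in Functional Analysis}. Academic Press, 1978, pp.~185--195.
\bibitem{OP} M.~Ohya and D.~Petz, \emph{Quantum Entropy and Its Use}. Springer, 1993.
\bibitem{Holevo} A.~S. Holevo, ``Bounds for the quantity of information transmitted by a quantum communication channel,'' \emph{Probl. Inf. Transm.}, vol.~9, pp.~177--183, 1973.
\bibitem{YO} H.~P. Yuen and M.~Ozawa, ``Ultimate information carrying limit of quantum systems,'' \emph{Phys. Rev. Lett.}, vol.~70, pp.~363--366, 1993.
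\end{thebibliography}
\end{document}
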